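\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbf R}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Zn}{Z^{(n)}}
\newcommand{\SJ}{\Sigma_{0,J}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Sharp Dimension Threshold in the Sup-Norm\\
Bernstein--von Mises Theorem for Debiased Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
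Chen, Fang and Liu (2025) debias a sparse regression posterior with the Bayesian bootstrap. They show that $J$ coordinates of the resulting law are jointly close to Gaussian, in the bounded Lipschitz distance generated by the sup-norm, when $J^3/n\to0$ up to logarithmic and moment factors. We find the exact range of this theorem. Under their conditions on the initial posterior, the pilot estimators and the tails, $J=o(n)$ suffices whenever the score coordinates have bounded fourth moments. No logarithm is lost, and the covariance may be singular. If the score is nondegenerate and has bounded eighth moments in all directions, $J=o(n)$ is also necessary. In a heteroskedastic model with bounded data, no data-dependent distribution can improve on the error $\min\{1,\sqrt{J/n}\}$, which the Bayesian bootstrap attains. The main tool is a nonlinear analogue of Littlewood's $4/3$ inequality: a function that is Lipschitz in the sup-norm has smooth uniform approximations whose Hessians are bounded in the entrywise $\ell_{4/3}$ norm, independently of the dimension.
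\end{abstract}

\section{Introduction}

Empirical work with many covariates often concerns many coefficients at once. One may wish to report the gap between the best and the median of several treatment effects, the average of the largest ones, or their distance from a shape restriction. A posterior distribution is convenient for this purpose, because a single set of draws serves every such question. A Bernstein--von Mises (BvM) theorem for the whole vector of coefficients is the basis for giving these answers a frequentist interpretation.

\citet{CFL}, henceforth CFL, provide such a theorem for sparse linear regression. Building on the debiased LASSO \citep{vdG,ZZ} and the one-step posterior of \citet{Yiu}, they correct each posterior draw by a score that is weighted with the Bayesian bootstrap. Their Theorem 4.2 couples $J$ coordinates of the corrected draw to a Gaussian vector in the sup-norm. It requires $\nu_J^6J^3\log^9(1+J)/n\to0$, where $\nu_J$ is a moment bound. The number of regressors may thus be far larger than the sample size $n$, while the number of coefficients treated jointly stays below $n^{1/3}$.

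In this paper, we determine how far that restriction can be relaxed. We keep the conditions of CFL that make the regularization bias negligible. Under bounded fourth moments of the score coordinates, we prove their theorem for every $J=o(n)$. We then show that it fails whenever $J/n\not\to0$, in every model whose score is nondegenerate and has bounded directional eighth moments. In such models, and for $J\to\infty$, the Gaussian approximation error of the leading term has exact order $\min\{1,\sqrt{J/n}\}$. Finally, we construct a heteroskedastic model with bounded data in which this is the minimax rate among all data-dependent distributions. Changing the prior, the weights or the correction therefore cannot extend the range in general.

Our upper bounds relate to the literature on strong approximation. CFL use the coupling for the exchangeable bootstrap of \citet{FSST}, which needs $J^2/n\to0$ up to logarithms even for bounded data. When the coordinates are of order one, the same restriction appears in the sup-norm versions of Yurinskii's coupling \citep{BCCF,CMU25}. The closest recent result is that of \citet[Theorem 3.3 and display (6)]{CMU26}. Under bounded fourth moments, they couple the empirical bootstrap in the sup-norm at the rate $(J^2\log^2J/n)^{1/4}$, up to a slowly diverging factor. We obtain $(J/n)^{1/4}$ for the Bayesian bootstrap, the empirical bootstrap and the normalized sum itself. For the Bayesian bootstrap with a nondegenerate covariance we obtain $(J/n)^{1/2}$. Other recent transport bounds for independent sums include the fourth-moment bounds of \citet{FSWW} and the coordinatewise bounds of \citet{Ruan}. Remark \ref{Rem:Euclid} explains why a Euclidean bound cannot give our range.

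Approximation over rectangles is a different problem, in which $J$ can be exponentially large in a power of $n$ \citep{CCKK22,CCKK26}. Our lower bounds concern the law of the vector, and they do not restrict confidence bands based on the maximum alone. They also differ from the bootstrap failures in \citet{EKP}, which arise from fitting a number of coefficients proportional to $n$. Ours persist when the coefficients and the precision matrix are known.

The main difficulty is to close the gap between the upper and lower bounds completely. Gaussian smoothing and maximal inequalities both cost powers of $\log J$, and either would leave a range of dimensions undecided. We avoid them with a smoothing inequality that does not involve the dimension. Its proof combines the mixed-norm idea behind the $4/3$ inequality of \citet{Littlewood} with a stopping argument inspired by discrepancy theory \citep{Spencer,LM}. We then use Stein kernels, as \citet{LNP} do for transport distances and \citet{CCKK22} do for rectangles. Stein's method is applied to BvM theorems for scalar functionals by \citet{Rosa}.

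Section \ref{Sec:Procedure} recalls the procedure. Section \ref{Sec:Main} states the results under high-level conditions, specializes them to the spike-and-slab prior, and discusses the smoothing inequality. Section \ref{Sec:Conclusion} concludes. Appendix \ref{App:Main} proves the main results, using lemmas from Appendix \ref{App:Lemmas}.

\section{The Posterior Correction Procedure}\label{Sec:Procedure}

The data $\Zn=\{Y_i,X_i\}_{i=1}^n$ are i.i.d.\ observations from
\begin{align}\label{Eqn:Model}
Y_i=X_i\tp\beta_0+\varepsilon_i,\qquad \E[X_i\varepsilon_i]=0,\qquad X_i\in\R^p,
\end{align}
where $n,p\ge2$. The dimension and the distribution may depend on $n$. Let $\Omega_0:=\E[X_iX_i\tp]$, $\Theta_0:=\Omega_0^{-1}$ and $\hat\Omega_n:=n^{-1}\sum_iX_iX_i\tp$, and let $\hat\Theta_n$ be an estimator of $\Theta_0$. CFL draw $\beta$ from an exact or approximate posterior $\Pi_\beta(\cdot\mid\Zn)$ and report
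\begin{align}\label{Eqn:Draw}
\tilde\beta=\beta+\hat\Theta_n\sum_{i=1}^nW_{ni}X_i(Y_i-X_i\tp\beta),
\qquad W_{ni}=\frac{\omega_i}{\sum_{l=1}^n\omega_l}.
\end{align}
The $\omega_i$ are i.i.d.\ standard exponential and independent of $(\Zn,\beta)$, so the $W_{ni}$ are the weights of \citet{Rubin}. The distribution of $\tilde\beta$ given $\Zn$ is the \emph{debiased law}.

Let $E_J$ consist of the first $J\le p$ columns of $I_p$, and let $\hat\beta_n$ be a centering estimator. The scores and their covariance are
\[
V_i:=E_J\tp\Theta_0X_i\varepsilon_i,\qquad \SJ:=\E[V_iV_i\tp].
\]
The normalized draw and its leading term are
\[
T_n:=E_J\tp\sqrt n(\tilde\beta-\hat\beta_n),\qquad
F_n:=\sqrt n\sum_{i=1}^n\Big(W_{ni}-\frac1n\Big)V_i.
\]
As in CFL, $d_{BL}(P,Q)$ is the supremum of $|\int f\,d(P-Q)|$ over all $f$ with
\[
\|f\|_{BL}:=\sup_x|f(x)|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|_\infty}\le1.
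\]
We study the errors
\[
D_n:=d_{BL}\big(\mathcal L(T_n\mid\Zn),N(0,\SJ)\big),\qquad
D_n^\circ:=d_{BL}\big(\mathcal L(F_n\mid\Zn),N(0,\SJ)\big).
\]
The BvM property is the statement that $D_n\to0$ in probability.

\section{Main Theoretical Results}\label{Sec:Main}

We first fix notation. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm. For a matrix, $\|A\|_q$ is the induced norm, $\|A\|_{\max}$ the largest absolute entry, and $\|A\|_*$ the nuclear norm. Single bars denote the \emph{entrywise} norm $|A|_q:=(\sum_{j,k}|A_{jk}|^q)^{1/q}$, and $\langle A,B\rangle:=\sum_{j,k}A_{jk}B_{jk}$. Let $\Lip$ be the class of functions with $|f(x)-f(y)|\le\|x-y\|_\infty$. The Wasserstein distance with sup-norm cost is
\[
d_W(P,Q):=\sup_{f\in\Lip}\Big|\int f\,d(P-Q)\Big|\ \ge\ d_{BL}(P,Q).
\]
The symbols $P$, $\E$ and $O_P$ refer to the joint law of all random elements, on an enlarged space when a coupling requires it. Finally, $m_J:=\E\|V_i\|_4^4$, and $\lambda_J$ is the smallest eigenvalue of $\SJ$.

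\subsection{Bernstein--von Mises Theorem}

The following conditions correspond to Assumptions 4.1--4.4 of CFL.

\begin{ass}[Initial posterior]\label{A:Beta}
For a positive sequence $\epsilon_n\to0$,
$\pi_n:=\E\,\Pi_\beta(\|\beta-\beta_0\|_1>\epsilon_n\mid\Zn)\to0$.
\end{ass}

\begin{ass}[Precision matrix]\label{A:Theta}
For positive sequences $\gamma_n,\delta_n\to0$,
$\|\hat\Theta_n\hat\Omega_n-I_p\|_{\max}=O_P(\gamma_n)$ and
$\|\hat\Theta_n-\Theta_0\|_\infty=O_P(\delta_n)$.
\end{ass}

\begin{ass}[Centering]\label{A:Center}
$\hat\beta_n=\beta_0+\Theta_0n^{-1}\sum_iX_i\varepsilon_i+\Delta_n$, where $\|\Delta_n\|_\infty=O_P(\varrho_n)$ for a positive sequence $\varrho_n=o(n^{-1/2})$.
\end{ass}

\begin{ass}[Tails]\label{A:Tails}
The sub-Gaussian norms of $\varepsilon_i$ and of the coordinates of $X_i$ are bounded by a constant that does not depend on $n$.
\end{ass}

We separate the error due to regularization, which does not involve $J$, from the error due to Gaussian approximation:
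\begin{align*}
r_n&:=\sqrt n\gamma_n\epsilon_n+(\delta_n+\epsilon_n\|\Theta_0\|_\infty)
\Big(\sqrt{\log p}+\frac{\log n\log p}{\sqrt n}\Big)+\sqrt n\varrho_n+\pi_n,\\
b_n&:=\min\Big\{\Big(\frac{m_J}n\Big)^{1/4},\ \Big(\frac{m_J}{n\lambda_J}\Big)^{1/2}\Big\}.
\end{align*}
The second term of the minimum is omitted if $\lambda_J=0$. The rate conditions that CFL impose for a single coordinate, in their Theorem 4.1, already imply $r_n\to0$.

\begin{thm}\label{Thm:Upper}
Suppose Assumptions \ref{A:Beta}--\ref{A:Tails} hold. For a universal constant $C$ and all $n$ and $J$,
\begin{align}\label{Eqn:Upper}
\E\,d_W\big(\mathcal L(F_n\mid\Zn),N(0,\SJ)\big)\le Cb_n.
\end{align}
Moreover, $D_n=O_P(r_n+b_n)$, and there is a vector $\bar{\mathbb G}_J\sim N(0,\SJ)$, independent of $\Zn$, with $\|T_n-\bar{\mathbb G}_J\|_\infty=O_P(r_n+b_n)$.
\end{thm}

If the coordinates of $V_i$ have bounded fourth moments, then $m_J=O(J)$. Both the coupling and the BvM property then hold as soon as $r_n\to0$ and $J=o(n)$, whatever the dependence among the coordinates.

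In the same range, the debiased law calibrates regions based on any Lipschitz statistic. Take nonrandom functions $\varphi_n\in\Lip$ on $\R^J$ and $\alpha\in(0,1)$. Let $\hat q_n$ be the $(1-\alpha)$ quantile of $\varphi_n(T_n)$ given $\Zn$, and put
\[
\mathcal C_n(t):=\big\{x\in\R^J:\varphi_n\big(\sqrt n(x-E_J\tp\hat\beta_n)\big)\le\hat q_n+t\big\}.
\]

\begin{cor}\label{Cor:Coverage}
Suppose Assumptions \ref{A:Beta}--\ref{A:Tails} hold, and let $h_n>0$ satisfy $r_n+(m_J/n)^{1/4}=o(h_n)$. Then
\[
\limsup_{n\to\infty}P\big(E_J\tp\beta_0\in\mathcal C_n(-h_n)\big)\le1-\alpha\le
\liminf_{n\to\infty}P\big(E_J\tp\beta_0\in\mathcal C_n(h_n)\big).
\]
\end{cor}

The margin $h_n$ takes the place of an anti-concentration assumption. It can be chosen to vanish when $r_n\to0$ and $m_J=o(n)$.

\subsection{Lower Bounds}

A lower bound must exclude scores whose effective dimension is small, such as scores with identical coordinates.

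\begin{ass}[Regular scores]\label{A:Regular}
For a constant $M\ge1$ that does not depend on $n$, $\lambda_J\ge1/M$ and $\E(u\tp V_i)^8\le M^4$ whenever $\|u\|_2=1$.
\end{ass}

\begin{thm}\label{Thm:Lower}
Suppose Assumption \ref{A:Regular} holds and $J\to\infty$. There is a constant $c>0$, depending only on $M$, such that
\[
P\big(D_n^\circ\ge c\min\{1,\sqrt{J/n}\}\big)\to1.
\]
\end{thm}

This bound holds along every sequence of regular models, including homoskedastic models with independent Gaussian regressors. Together with Theorem \ref{Thm:Upper}, it gives the threshold.

\begin{cor}\label{Cor:Iff}
Suppose Assumptions \ref{A:Beta}--\ref{A:Regular} hold and $r_n\to0$. Then
\[
D_n\overset{P}{\to}0\quad\text{if and only if}\quad J/n\to0.
\]
If also $J\to\infty$ and $r_n=o(\sqrt{J/n})$, then the ratio $D_n/\min\{1,\sqrt{J/n}\}$ and its reciprocal are both $O_P(1)$.
\end{cor}

We next ask whether another procedure could do better. Let $\mathcal P_p$ be the class of distributions in \eqref{Eqn:Model} such that $\beta_0=0$, $\Omega_0=I_p$,
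\[
X_i\in\{-1,1\}^p,\qquad \E[\varepsilon_i\mid X_i]=0,\qquad 1\le\varepsilon_i^2\le3,
\]
and $\E\exp(u\tp X_i)\le\exp(2\|u\|_2^2)$ for all $u\in\R^p$. In this class the coefficients and the precision matrix are known, and $I_J\preceq\SJ\preceq3I_J$.

\begin{thm}\label{Thm:Minimax}
There are universal constants $c,C>0$ with the following property. Let $2\le J\le p$ and $d:=\min\{J,n\}$. For every probability measure $\hat Q$ on $\R^J$ that is a measurable function of $\Zn$,
\[
\sup_{P\in\mathcal P_p}P\Big(d_{BL}\big(\hat Q,N(0,\SJ)\big)\ge c\sqrt{d/n}\Big)\ge1-2e^{-d^2/96}.
\]
Conversely, take $\Pi_\beta$ to be the point mass at zero, $\hat\Theta_n=I_p$ and $\hat\beta_n=n^{-1}\sum_iX_iY_i$. Then $\sup_{P\in\mathcal P_p}\E D_n\le C\sqrt{d/n}$.
\end{thm}

\begin{rem}
After their Theorem 4.2, CFL remark that a bounded fourth moment of $\|V_i\|_\infty$ allows $J/n^2\to0$ up to logarithms. The coupling they cite yields $J^2/n\to0$, which is presumably what was meant. The condition as printed is not sufficient: $\|V_i\|_\infty\le\sqrt3$ in $\mathcal P_p$, and Theorem \ref{Thm:Minimax} applies with $J=p=n$. Under their moment condition $m_J=O(J)$, so the right condition is $J/n\to0$.
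\end{rem}

\begin{rem}\label{Rem:Euclid}
The test function in the proof of Theorem \ref{Thm:Lower} has a Euclidean Lipschitz constant of order $J^{-1/2}$ when $J\le n$. Under the assumptions of that theorem, the Euclidean Wasserstein distance between $\mathcal L(F_n\mid\Zn)$ and $N(0,\SJ)$ is then at least a constant times $J/\sqrt n$, with probability tending to one. Bounding the sup-norm cost by the Euclidean cost cannot go beyond $J=o(\sqrt n)$.
\end{rem}

\subsection{Primitive Conditions}

We now consider the benchmark specification of CFL. The prior mixes a point mass at zero with a Laplace slab, and the mixing weight is $\mathrm{Beta}(1,p^u)$ with $u>1$. The estimator $\hat\Theta_n$ is the nodewise LASSO, and $\hat\beta_n$ is the debiased LASSO. Let $s_\beta$ be the number of nonzero entries of $\beta_0$, and $s_\Theta$ the largest number of nonzero entries in a row of $\Theta_0$. Let $\hat\nu^2$ be the largest diagonal entry of $\hat\Omega_n$.

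\begin{ass}[Benchmark model]\label{A:Primitive}
(i) $X_i$ is a centered sub-Gaussian vector with uniformly bounded sub-Gaussian norm, the eigenvalues of $\Omega_0$ are bounded away from zero, and $\varepsilon_i\sim N(0,1)$ is independent of $X_i$.
(ii) The tuning follows Assumption 4.8 of CFL: the LASSO penalties are of order $\sqrt{\log p/n}$, and the slab rate lies in $[\hat\nu\sqrt n/p,\,4\hat\nu\sqrt{n\log p}]$.
(iii) The sparsity levels satisfy
\[
(s_\beta\|\Theta_0\|_\infty+s_\Theta)\frac{\log p}{\sqrt n}\Big(1+\frac{\log^{3/2}p\,\log^2n}{\sqrt n}\Big)\to0.
\]
\end{ass}

\begin{pro}\label{Pro:Primitive}
Under Assumption \ref{A:Primitive}, the debiased spike-and-slab posterior has the BvM property if and only if $J/n\to0$. The same holds for its mean-field approximation if, in addition, the slab rate is $O_P(\hat\nu\sqrt{n\log p}/s_\beta)$.
\end{pro}

The rates of the posterior and the pilot estimators in this proposition are taken from CFL, who rely on \citet{Castillo}, \citet{RS} and \citet{vdG}.

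\subsection{Additional Discussions}\label{Sec:Discussion}

We finally describe the analytic results behind Theorem \ref{Thm:Upper}. They do not depend on the regression model. Let $U^{(1)},U^{(2)},\ldots$ be independent vectors in $\R^J$ whose coordinates are i.i.d.\ with density
\[
\rho_0(u)=\tfrac43\cos^4(\pi u/2)\,1\{|u|\le1\},
\]
and set $\xi^*:=\sum_{l\ge1}2^{-l}U^{(l)}$. Then $\|\xi^*\|_\infty\le1$. Let $\mathcal S$ be the class of smooth functions whose derivatives of each positive order are bounded.

\begin{thm}[Smoothing inequality]\label{Thm:Smooth}
Let $\xi$ be either $\xi^*$ or a standard Gaussian vector in $\R^J$. For $f\in\Lip$ and $h>0$, put $f_h(x):=\E f(x+h\xi)$. Then $f_h\in\Lip\cap\mathcal S$ and, with $K=700$,
\[
\sup_{x\in\R^J}\Big(\sum_{j,k=1}^J|\partial_{jk}f_h(x)|^{4/3}\Big)^{3/4}\le\frac Kh.
\]
If $\xi=\xi^*$, then also $\sup_x|f_h(x)-f(x)|\le h$.
\end{thm}

The exponent cannot be lowered. For Gaussian $\xi$ and $f(x)=|\sum_jx_j|/J$, every entry of $\nabla^2f_1(0)$ equals $\sqrt{2/\pi}\,J^{-3/2}$, so $|\nabla^2f_1(0)|_q\to\infty$ for $q<4/3$. Littlewood's inequality bounds $|H|_{4/3}$ by a constant times the norm of $H$ as a bilinear form on $\ell_\infty$. It does not imply Theorem \ref{Thm:Smooth}, since that norm is of order $\sqrt J$ in the same example.

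Let $F$ be a centered random vector with finite second moments. We call an integrable random matrix $\tau$, defined on the same space, a \emph{Stein kernel} for $F$ if $\E[F\tp\nabla g(F)]=\E\langle\tau,\nabla^2g(F)\rangle$ for all $g\in\mathcal S$.

\begin{thm}[Gaussian approximation in the sup-norm]\label{Thm:Gauss}
(i) Let $\tau$ be a Stein kernel for $F$. Let $\Sigma$ be positive semidefinite with smallest eigenvalue $\lambda$, and put $\Delta:=\E|\tau-\Sigma|_4$. Then
\[
d_W\big(\mathcal L(F),N(0,\Sigma)\big)\le2\sqrt{K\Delta}.
\]
If $\lambda>0$, this distance is also at most $K\Delta/\sqrt\lambda$.

(ii) Let $\zeta_1,\ldots,\zeta_n$ be independent centered vectors in $\R^J$ with finite fourth moments, and let $\Gamma:=\sum_i\E[\zeta_i\zeta_i\tp]$. For a universal constant $C$,
\[
d_W\Big(\mathcal L\Big(\sum_{i=1}^n\zeta_i\Big),N(0,\Gamma)\Big)\le C\Big(\sum_{i=1}^n\E\|\zeta_i\|_4^4\Big)^{1/4}.
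\]
\end{thm}

Part (i) explains the threshold. The Stein kernel of the Bayesian bootstrap is a weighted sample covariance matrix. It differs from $\SJ$ in $J^2$ entries, each by about $n^{-1/2}$, so the $\ell_4$ norm of the difference is of order $\sqrt{J/n}$. Part (ii) is a form of Yurinskii's coupling in which the dimension enters only through the sum of the fourth moments. We use it for the sampling distribution in Corollary \ref{Cor:Coverage}.

\section{Conclusion \& Extensions}\label{Sec:Conclusion}

For regular scores and negligible regularization error, the sup-norm BvM theorem for the debiased law holds exactly when $J=o(n)$. No procedure has a larger range uniformly over the heteroskedastic class $\mathcal P_p$. We have not tried to weaken the sparsity conditions, which govern $r_n$ and are separate from the restriction on $J$.

The sufficient condition extends to multinomial weights. Apply Theorem \ref{Thm:Gauss}(ii) to the resampled scores, conditionally on the data. Then compare the sample covariance with $\SJ$ by Theorem \ref{Thm:Gauss}(i) and Lemma \ref{Lem:Type}, using the fact that the covariance of a centered Gaussian vector is a Stein kernel for it. This gives \eqref{Eqn:Upper} for the empirical bootstrap, with $(m_J/n)^{1/4}$ in place of $b_n$. Note also that the proofs of \eqref{Eqn:Upper} and Theorem \ref{Thm:Lower} use only the moment conditions on the centered i.i.d.\ vectors $V_i$. They apply to any one-step posterior whose leading term has the form $F_n$.

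\appendix
\section{Proofs of Main Results}\label{App:Main}

We begin with the results of Section \ref{Sec:Discussion}, since the other upper bounds depend on them. The idea behind Theorem \ref{Thm:Smooth} is that one round of smoothing shrinks the $\ell_{4/3}$ norm of a Hessian by a fixed factor, up to an additive constant (Lemma \ref{Lem:Step}). Both smoothing distributions contain a scaled copy of themselves, so the best constant satisfies a recursive inequality. Below, $C$ may change from line to line.

\begin{proof}[Proof of Theorem \ref{Thm:Smooth}]
The characteristic function of $\rho_0$ is $O(1/|t|)$. Hence that of each coordinate of $\xi^*$ decays faster than any power, and $\xi^*$ has a smooth, compactly supported density. In both cases, then, $\xi$ has a smooth density with integrable derivatives. Since $f$ has a bounded weak gradient, $f_h\in\mathcal S$ and
\[
K_J:=\sup_{f\in\Lip}\sup_x|\nabla^2f_1(x)|_{4/3}<\infty.
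\]
Clearly $f_h\in\Lip$, so $\|\nabla f_h\|_1\le1$. Applying the definition of $K_J$ to $y\mapsto f(hy)/h$ gives $\sup_x|\nabla^2f_h(x)|_{4/3}\le K_J/h$.

The vector $\xi$ has the law of $U+\xi/2$, with $U$ independent of $\xi$. In the Gaussian case $U\sim N(0,\frac34I_J)$, and otherwise $U$ is distributed as $U^{(1)}/2$. The constant $s$ of Lemma \ref{Lem:Step} equals $2\cdot3^{-1/4}$ in the first case. In the second, $-\rho_0'(u)/\rho_0(u)=2\pi\tan(\pi u/2)$ has fourth moment $(2\pi)^4$ under $\rho_0$, so $s=4\pi$.

Now $f_1(x)=\E f_{1/2}(x+U)$. Lemma \ref{Lem:Step}, with $g=f_{1/2}$ and $\Lambda=2K_J$, yields
\[
K_J\le26s+K_J/2.
\]
As $K_J$ is finite, $K_J\le52s\le208\pi<700$. The last claim follows from $\|\xi^*\|_\infty\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Gauss}]
Throughout, $f\in\Lip$ and $f_h$ is its smoothing by $\xi^*$.

(i) Let $G\sim N(0,\Sigma)$ be independent of $(F,\tau)$, and let $g\in\mathcal S$. Differentiate $\E g(\sqrt tF+\sqrt{1-t}\,G)$ in $t$ and use the Stein identities of $F$ and $G$. This gives
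\begin{align}\label{Eqn:Interp}
\E g(F)-\E g(G)=\frac12\int_0^1\E\big\langle\tau-\Sigma,\nabla^2g(\sqrt tF+\sqrt{1-t}\,G)\big\rangle\,dt.
\end{align}
Take $g=f_h$. H\"older's inequality and Theorem \ref{Thm:Smooth} give $|\E f(F)-\E f(G)|\le2h+K\Delta/(2h)$. Minimizing over $h$ proves the first bound.

If $\lambda>0$, write $G=\sqrt\lambda G_0+G_1$ with independent $G_0\sim N(0,I_J)$ and $G_1\sim N(0,\Sigma-\lambda I_J)$. Integrate over $G_0$ first in \eqref{Eqn:Interp}. The Gaussian case of Theorem \ref{Thm:Smooth}, applied to $f_h\in\Lip$, bounds the $\ell_{4/3}$ norm of the averaged Hessian by $K/\sqrt{\lambda(1-t)}$. Hence $|\E f_h(F)-\E f_h(G)|\le K\Delta/\sqrt\lambda$, and we let $h\to0$.

(ii) Let $\mathcal G$ be the set of $g\in\mathcal S$ with $\sup_x|\nabla^2g(x)|_{4/3}\le1$. This set is invariant under translations. Let $\eta_1,\ldots,\eta_n$ be independent random signs.

We first treat sums with fixed coefficients $z_1,\ldots,z_n\in\R^J$ by a martingale embedding, in the spirit of \citet{EMZ}. Put $\Gamma_z:=\sum_iz_iz_i\tp$ and let $G_z\sim N(0,\Gamma_z)$. We claim that
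\begin{align}\label{Eqn:Rad}
\sup_{g\in\mathcal G}\Big|\E g\Big(\sum_i\eta_iz_i\Big)-\E g(G_z)\Big|\le C\Big(\sum_i\|z_i\|_4^4\Big)^{1/2}.
\end{align}
Let $B_1,\ldots,B_n$ be independent standard Brownian motions, and let $\theta_i$ be the exit time of $B_i$ from $(-1,1)$. The function $q(t):=P(\theta_i>t)$ is continuous and decays exponentially. Put $v(t):=\int_t^\infty q$, so that $v(0)=\E\theta_i=1$. Define
\[
S_t:=\sum_iB_i(t\wedge\theta_i)z_i,\qquad u(t,x):=\E g\big(x+\sqrt{v(t)}\,G_z\big).
\]
Then $\partial_tu=-\frac12q(t)\langle\Gamma_z,\nabla^2u\rangle$ and $|\nabla^2u|_{4/3}\le1$. The martingale $S_t$ is bounded, and its limit has the law of $\sum_i\eta_iz_i$. By It\^o's formula and bounded convergence,
\[
\E g\Big(\sum_i\eta_iz_i\Big)-\E g(G_z)
=\frac12\int_0^\infty\E\Big\langle\sum_i\big(1\{\theta_i>t\}-q(t)\big)z_iz_i\tp,\nabla^2u(t,S_t)\Big\rangle dt.
\]
Since $|zz\tp|_4^2=\|z\|_4^4$, H\"older's inequality and Lemma \ref{Lem:Type} bound the integrand in absolute value by $(7q(t)\sum_i\|z_i\|_4^4)^{1/2}$. As $\int_0^\infty\sqrt q<\infty$, \eqref{Eqn:Rad} follows.

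We pass to general summands by dyadic symmetrization; a similar device appears in \citet{FSWW}. Put $\mu:=\sum_i\E\|\zeta_i\|_4^4$. For $l\ge0$, let $\zeta_i^{(l)}$ be the average of $2^l$ independent copies of $\zeta_i$, independently over $i$. Let $G\sim N(0,\Gamma)$ be independent of these vectors. For $g\in\mathcal G$, set
\[
e_l:=\E g\Big(\sum_i\zeta_i^{(l)}+\sqrt{1-2^{-l}}\,G\Big).
\]
Then $e_0=\E g(\sum_i\zeta_i)$, and $e_l\to\E g(G)$ because $g$ is Lipschitz.

Take two independent copies $\zeta_i',\zeta_i''$ of $\zeta_i^{(l)}$, and put $y_i=(\zeta_i'+\zeta_i'')/2$ and $z_i=(\zeta_i'-\zeta_i'')/2$. With independent signs, $y_i+\eta_iz_i$ has the law of $\zeta_i^{(l)}$, while $y_i$ has the law of $\zeta_i^{(l+1)}$. Moreover,
\[
\E\Gamma_z=2^{-l-1}\Gamma,\qquad\sum_i\E\|z_i\|_4^4\le3\cdot4^{-l-1}\mu.
\]
Condition on $G$ and on all $y_i,z_i$. Replace $\sum_i\eta_iz_i$ by a $N(0,\Gamma_z)$ vector, at the cost given in \eqref{Eqn:Rad}. Then replace that vector by an independent $N(0,2^{-l-1}\Gamma)$ vector, which by \eqref{Eqn:Interp} costs at most $\frac12|\Gamma_z-\E\Gamma_z|_4$. The resulting expectation is $e_{l+1}$. Jensen's inequality and Lemma \ref{Lem:Type} now give $|e_l-e_{l+1}|\le C2^{-l}\sqrt\mu$.

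Sum over $l$ and take $g=hf_h/K$. We obtain $|\E f(\sum_i\zeta_i)-\E f(G)|\le2h+CK\sqrt\mu/h$, and minimizing over $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
Apply Theorem \ref{Thm:Gauss}(i) conditionally on $\Zn$, with the kernel of Lemma \ref{Lem:Kernel}. Taking expectations and using Jensen's inequality gives \eqref{Eqn:Upper}. By Lemma \ref{Lem:Remainder}, $D_n\le D_n^\circ+O_P(r_n)=O_P(b_n+r_n)$.

By (T1) in Appendix \ref{App:Tools}, we may choose an optimal coupling of $\mathcal L(F_n\mid\Zn)$ and $N(0,\SJ)$ that is measurable in $\Zn$. Draw $\bar{\mathbb G}_J$ from its conditional distribution given $(\Zn,F_n)$. The law of $\bar{\mathbb G}_J$ given $\Zn$ is $N(0,\SJ)$, so it is independent of $\Zn$. Also $\E\|F_n-\bar{\mathbb G}_J\|_\infty\le Cb_n$. Lemma \ref{Lem:Remainder} allows us to replace $F_n$ by $T_n$ at a cost of $O_P(r_n)$.
\end{proof}

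\begin{proof}[Proof of Corollary \ref{Cor:Coverage}]
Let $q_n(\cdot)$ be the quantile function of $\varphi_n$ under $N(0,\SJ)$. By Theorem \ref{Thm:Upper} and Markov's inequality, there is a sequence $\varsigma_n\to0$ such that $P(\|T_n-\bar{\mathbb G}_J\|_\infty>h_n/3\mid\Zn)\le\varsigma_n$ with probability tending to one. On that event,
\[
q_n(1-\alpha-\varsigma_n)-h_n/3\le\hat q_n\le q_n(1-\alpha+\varsigma_n)+h_n/3.
\]
By Theorem \ref{Thm:Gauss}(ii) with $\zeta_i=-V_i/\sqrt n$, and by Assumption \ref{A:Center}, there is a vector $\mathbb G\sim N(0,\SJ)$ such that $\|E_J\tp\sqrt n(\beta_0-\hat\beta_n)-\mathbb G\|_\infty\le h_n/3$ with probability tending to one. On the intersection of the two events,
\begin{align*}
\varphi_n(\mathbb G)\le q_n(1-\alpha-\varsigma_n)&\ \Longrightarrow\ E_J\tp\beta_0\in\mathcal C_n(h_n),\\
E_J\tp\beta_0\in\mathcal C_n(-h_n)&\ \Longrightarrow\ \varphi_n(\mathbb G)<q_n(1-\alpha+\varsigma_n).
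\end{align*}
The first inequality for $\varphi_n(\mathbb G)$ has probability at least $1-\alpha-\varsigma_n$, and the second has probability at most $1-\alpha+\varsigma_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
Let $\kappa\in(0,1]$ be a constant to be chosen in terms of $M$, and put $d:=\min\{J,\lfloor\kappa n\rfloor\}\to\infty$. Dropping coordinates cannot increase $d_{BL}$ and preserves Assumption \ref{A:Regular}. We therefore restrict $V_i$ and $F_n$ to their first $d$ coordinates. Write
\[
\Sigma:=\E[V_iV_i\tp],\qquad\hat\Sigma:=\frac1n\sum_iV_iV_i\tp,\qquad
F_n':=\frac1{\sqrt n}\sum_i(\omega_i-1)V_i,
\]
and let $A_i:=V_iV_i\tp-\Sigma$ and $A:=\hat\Sigma-\Sigma$. Assumption \ref{A:Regular} gives $M^{-1}I_d\preceq\Sigma\preceq MI_d$, $\E\|V_i\|_2^4\le M^2d^2$ and $\E\|V_i\|_2^8\le M^4d^4$.

Given the data, use the test function of Lemma \ref{Lem:Test} with $\Sigma'=\hat\Sigma$. Its directions $u_k$ are orthonormal, so $\sum_k(u_k\tp V_i)^4\le\|V_i\|_2^4$. Lemma \ref{Lem:Cos} compares $F_n'$ with $N(0,\hat\Sigma)$, and the Lipschitz bound in Lemma \ref{Lem:Test} compares $F_n'$ with $F_n$. Thus
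\begin{align}\label{Eqn:Three}
D_n^\circ\ge\frac{e^{-M/2}}{6d}\Phi(A)-\frac1{6dn^2}\sum_i\|V_i\|_2^4
-\frac1{2\sqrt d}\E\big[\|F_n-F_n'\|_2\mid\Zn\big],
\end{align}
where $\Phi$ is defined in Lemma \ref{Lem:Test}.

By Chebyshev's inequality, the second term is at most $M^2d/(6n)+O_P(n^{-1/2})$. For the third, put $\bar\omega:=n^{-1}\sum_i\omega_i$ and note that $F_n-F_n'=\sqrt n(1-\bar\omega)\sum_iW_{ni}V_i$. By (T2),
\[
\E\|F_n-F_n'\|_2^2=\frac{2\tr\Sigma}{n+1}\le\frac{2Md}n.
\]
The third term is therefore $O_P(n^{-1/2})$.

It remains to bound $\Phi(A)$ from below. We have $n\,\E\tr A^2=\E\|V_1\|_2^4-\tr\Sigma^2$ and $\E\|V_1\|_2^4\ge(\tr\Sigma)^2$. For $d\ge2M^4$ it follows that
\begin{align}\label{Eqn:Second}
\frac{d^2}{2M^2n}\le\E\tr A^2\le\frac{M^2d^2}n.
\end{align}
The Cauchy--Schwarz inequality gives $\E[V_{1j}^2(u\tp V_1)^2]\le M^2$ for unit $u$. Hence $0\preceq\E A_1^2\preceq\E[\|V_1\|_2^2V_1V_1\tp]\preceq M^2dI_d$. Also $\E\tr A_1^4\le8(\E\|V_1\|_2^8+\tr\Sigma^4)\le16M^4d^4$. Expand $A^4$, and use $\tr(A_1A_2A_1A_2)\le\tr(A_1^2A_2^2)$ and $d\le n$, to obtain
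\begin{align}\label{Eqn:Fourth}
\E\tr A^4\le\frac{\E\tr A_1^4}{n^3}+\frac{3\tr[(\E A_1^2)^2]}{n^2}\le\frac{19M^4d^3}{n^2}.
\end{align}
By H\"older's inequality, $\E\tr A^2\le(\E\|A\|_*)^{2/3}(\E\tr A^4)^{1/3}$. So \eqref{Eqn:Second} and \eqref{Eqn:Fourth} imply $\E\|A\|_*\ge d\sqrt{d/n}/(13M^5)$. Since $\min\{t,1\}\ge t-t^2$ for $t\ge0$,
\[
\frac{\E\Phi(A)}d\ge\frac1{13M^5}\sqrt{\frac dn}-M^2\frac dn.
\]
By (T4), replacing $V_i$ by an independent copy $V_i'$ changes $\Phi(A)$ by at most $(\|V_i\|_2^2+\|V_i'\|_2^2)/n$. The Efron--Stein inequality then gives $\mathrm{Var}(\Phi(A)/d)\le2M^2/n$.

Substituting these bounds in \eqref{Eqn:Three} yields
\[
D_n^\circ\ge\frac{e^{-M/2}}{78M^5}\sqrt{\frac dn}-\frac{M^2}3\,\frac dn-O_P(n^{-1/2}).
\]
Choose $\kappa$ so that the second term is at most half of the first whenever $d/n\le\kappa$. The last term is $o_P(\sqrt{d/n})$ because $d\to\infty$. Finally, $d/n\ge(\kappa/2)\min\{1,J/n\}$ for large $n$.
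\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Iff}]
Assumption \ref{A:Regular} gives $m_J\le M^2J$, and hence $b_n\le M^{3/2}\sqrt{J/n}$. Theorem \ref{Thm:Upper} and the bound $D_n\le2$ prove sufficiency and the upper bound on the rate. By Lemma \ref{Lem:Remainder}, $D_n\ge D_n^\circ-O_P(r_n)$, so Theorem \ref{Thm:Lower} gives the lower bound on the rate. If $J/n\not\to0$, apply that theorem along a subsequence on which $J/n$ is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Minimax}]
With the choices in the last assertion, $T_n=F_n$. Since $m_J\le9J$, $\lambda_J\ge1$ and $D_n\le2$, that assertion follows from \eqref{Eqn:Upper}. For the lower bound we use the standard reduction to many hypotheses \citep[Chapter 2]{Tsybakov}.

\emph{A packing.} Let $N:=d(d-1)/2\ge d^2/4$. Consider the $2^N$ symmetric $d\times d$ matrices with zero diagonal and other entries $\pm1$. By (T5), at least half of them satisfy $\|B\|_2\le C_1\sqrt d$, where $C_1\ge1$ is universal. By Hoeffding's inequality, a Hamming ball of radius $N/4$ in $\{-1,1\}^N$ has at most $2^Ne^{-N/8}$ points. Greedy selection gives a family $\mathcal B$ of at least $\frac12e^{d^2/32}$ such matrices with
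\begin{align}\label{Eqn:Packing}
\|B\|_2\le C_1\sqrt d,\qquad\tr[(B-B')^2]\ge2N\quad\text{for distinct }B,B'\in\mathcal B.
\end{align}

\emph{The distributions.} Let $a:=1/(8C_1\sqrt n)$, so that $a\|B\|_2\le1/8$. Pad each $B$ with zeros to a $p\times p$ matrix. Let $\eta,\eta'$ be independent random signs, and define $P_B$ by
\[
G\mid(\eta,\eta')\sim N(0,I_p+\eta aB),\qquad X=\sgn(G),\qquad Y=\varepsilon=\eta'\sqrt{2+\eta},
\]
where the sign is taken coordinatewise. Then $\E[\varepsilon\mid X]=0$ and $\varepsilon^2\in\{1,3\}$. The arcsine formula for Gaussian signs gives $\E[XX\tp\mid\eta]=I_p+\eta bB$, where $b:=(2/\pi)\arcsin a\in[2a/\pi,a]$. Therefore
\[
\Omega_0=I_p,\qquad\E[XX\tp\varepsilon^2]=2I_p+bB.
\]
To check sub-Gaussianity, condition on $\eta$ and write $G=G'+G''$, with independent $G'\sim N(0,I_p/2+\eta aB)$ and $G''\sim N(0,I_p/2)$. Given $G'$, the signs $X_j$ are independent with means $\mathrm{erf}(G_j')$. The function $x\mapsto\sum_ju_j\,\mathrm{erf}(x_j)$ is odd and has Euclidean Lipschitz constant at most $2\|u\|_2/\sqrt\pi$. Hoeffding's lemma and (T6) give $\E e^{u\tp X}\le\exp\{(1/2+2/\pi)\|u\|_2^2\}$. Thus $P_B\in\mathcal P_p$.

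\emph{Separation.} Let $Q_B$ denote $N(0,\SJ)$ under $P_B$. For distinct $B,B'\in\mathcal B$ we have $b\|B-B'\|_2\le1$. By \eqref{Eqn:Packing},
\[
\Phi\big(b(B-B')\big)=b\|B-B'\|_*\ge\frac{b\tr[(B-B')^2]}{\|B-B'\|_2}\ge\frac{bd^{3/2}}{4C_1}.
\]
Apply Lemma \ref{Lem:Test} to the first $d$ coordinates, with $M=3$. It gives $d_{BL}(Q_B,Q_{B'})\ge2c\sqrt{d/n}$ for a universal $c>0$. Hence the events $\mathcal E_B:=\{d_{BL}(\hat Q,Q_B)<c\sqrt{d/n}\}$ are disjoint.

\emph{Testing.} Let $P_*$ correspond to $B=0$. Let $L_B$ be the likelihood ratio, relative to $P_*$, of the $n$ latent triples $(G_i,\eta_i,\eta_i')$, which determine the data. A Gaussian integration gives
\[
\E_*L_B^2=\det(I_p-a^2B^2)^{-n/2}\le\exp\big(\tfrac23na^2\tr B^2\big)\le e^{d^2/96}.
\]
Here we used $-\log(1-t)\le4t/3$ on $[0,1/4]$ and $na^2\le1/64$. By two applications of the Cauchy--Schwarz inequality,
\[
\frac1{|\mathcal B|}\sum_{B}P_B(\mathcal E_B)\le\frac{e^{d^2/192}}{|\mathcal B|}\sum_B\sqrt{P_*(\mathcal E_B)}
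\le\frac{e^{d^2/192}}{\sqrt{|\mathcal B|}}\le\sqrt2\,e^{-d^2/96}.
\]
So $P_B(\mathcal E_B)\le2e^{-d^2/96}$ for some $B\in\mathcal B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pro:Primitive}]
In the proof of their Proposition 4.1, CFL show under these conditions that Assumptions \ref{A:Beta}--\ref{A:Center} hold with
\[
\epsilon_n=Cs_\beta\sqrt{\log p/n},\qquad\gamma_n=\sqrt{\log p/n},\qquad\delta_n=s_\Theta\sqrt{\log p/n}.
\]
For the mean-field approximation, $C$ is replaced by a sequence that diverges arbitrarily slowly. This part of their proof does not involve $J$. Assumption \ref{A:Primitive}(iii) then gives $r_n\to0$.

By Assumption \ref{A:Primitive}(i), Assumption \ref{A:Tails} holds, and the eigenvalues of $\Theta_0$ are bounded above and away from zero. The same is true of $\SJ=E_J\tp\Theta_0E_J$. For unit $u$, the variable $u\tp V_i$ is a product of two variables with bounded sub-Gaussian norms. Thus Assumption \ref{A:Regular} holds for all $J\le p$, and Corollary \ref{Cor:Iff} applies.
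\end{proof}

\section{Technical Lemmas and Proofs}\label{App:Lemmas}

The first lemma is a dual form of the mixed-norm step in Littlewood's inequality.

\begin{lem}\label{Lem:Peel}
For every symmetric $J\times J$ matrix $H$ there is a matrix $R$ with
\[
\max_j\sum_kR_{jk}^2\le1,\qquad|R|_4\le1,\qquad\langle R,H\rangle\ge\tfrac12|H|_{4/3}.
\]
\end{lem}
\begin{proof}
We may assume that $|H|_{4/3}=1$. The symmetric matrix $A_{jk}:=\sgn(H_{jk})|H_{jk}|^{1/3}$ has $|A|_4=1$ and $\langle A,H\rangle=1$. For every nonempty index set $S$, the Cauchy--Schwarz inequality gives $\sum_{j,k\in S}A_{jk}^2\le|S|$. Hence some $j\in S$ has $\sum_{k\in S}A_{jk}^2\le1$.

Start from $S=\{1,\ldots,J\}$. Choose such a $j$, define row $j$ by $R_{jk}:=A_{jk}1\{k\in S\}$, remove $j$ from $S$, and repeat. The first two properties are immediate. For every pair $j,k$, at least one of the entries $(j,k)$ and $(k,j)$ is retained. Since $A_{jk}H_{jk}$ is nonnegative and symmetric, $\langle R,H\rangle\ge1/2$.
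\end{proof}

\begin{lem}\label{Lem:Step}
Let $U_1,\ldots,U_J$ be i.i.d.\ with a density $\rho$ that is either centered normal or a rescaling of $\rho_0$. Put $\psi:=-\rho'/\rho$ and $s:=(\E\psi(U_1)^4)^{1/4}$. If $g\in\Lip\cap\mathcal S$ and $\sup_x|\nabla^2g(x)|_{4/3}\le\Lambda$, then for every $x$,
\[
|\E\nabla^2g(x+U)|_{4/3}\le26s+\Lambda/4.
\]
\end{lem}
\begin{proof}
Let $H:=\E\nabla^2g(x+U)$, and take the nonrandom matrix $R$ from Lemma \ref{Lem:Peel}. Since $\E\psi(U_1)=0$, the sums $N_{jk}:=\sum_{l\le k}R_{jl}\psi(U_l)$, with $N_{j0}=0$, form a martingale in $k$ for each $j$. Define
\[
\chi_{jk}:=1\Big\{\max_{l<k}|N_{jl}|>12s\Big\}.
\]
The rows of $R$ have Euclidean norm at most one, so $\E N_{jJ}^4\le3s^4$. By Doob's maximal inequality,
\begin{align}\label{Eqn:Doob}
\E\chi_{jk}\le3/12^4\le8^{-4}.
\end{align}
The indicator $\chi_{jk}$ does not depend on $U_k$. Integration by parts in $U_k$ therefore gives
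\[
\E[(1-\chi_{jk})\partial_{jk}g(x+U)]=\E[(1-\chi_{jk})\psi(U_k)\partial_jg(x+U)].
\]
With $N_j^*:=\sum_k(1-\chi_{jk})R_{jk}\psi(U_k)$, it follows that
\begin{align}\label{Eqn:Split}
\langle R,H\rangle=\E\sum_jN_j^*\,\partial_jg(x+U)+\E\sum_{j,k}\chi_{jk}R_{jk}\,\partial_{jk}g(x+U).
\end{align}

The variable $N_j^*$ is the $j$th martingale, stopped when it first leaves $[-12s,12s]$. It can exceed $12s$ in absolute value by at most one increment, so
\[
\max_j|N_j^*|\le12s+\Big(\sum_{j,k}R_{jk}^4\psi(U_k)^4\Big)^{1/4}.
\]
Since $\|\nabla g\|_1\le1$ and $|R|_4\le1$, Jensen's inequality bounds the first term of \eqref{Eqn:Split} by $13s$. By H\"older's and Jensen's inequalities and \eqref{Eqn:Doob}, the second term is at most
\[
\Lambda\Big(\sum_{j,k}R_{jk}^4\,\E\chi_{jk}\Big)^{1/4}\le\Lambda/8.
\]
Thus $|H|_{4/3}\le2\langle R,H\rangle\le26s+\Lambda/4$.
\end{proof}

The next lemma is the classical fact that $\ell_4$ has type 2.

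\begin{lem}\label{Lem:Type}
Let $A_1,\ldots,A_n$ be independent random matrices or vectors of the same size, with finite second moments. Then $\E|\sum_i(A_i-\E A_i)|_4^2\le7\sum_i\E|A_i|_4^2$.
\end{lem}
\begin{proof}
By symmetrization, the left side is at most $4\E|\sum_i\eta_iA_i|_4^2$, where the $\eta_i$ are independent signs. Let $e$ range over the entries. Conditionally on the $A_i$, Jensen's and Minkowski's inequalities give
\[
\E_\eta\Big|\sum_i\eta_iA_i\Big|_4^2\le\Big(3\sum_e\Big(\sum_iA_{i,e}^2\Big)^2\Big)^{1/2}\le\sqrt3\sum_i|A_i|_4^2.
\]
The claim follows from $4\sqrt3<7$.
\end{proof}

The identity in the next lemma is a form of the Stein identity for the Dirichlet distribution; see \citet{GRR}.

\begin{lem}\label{Lem:Kernel}
Let $\bar V_W:=\sum_iW_{ni}V_i$ and $\tau_n:=\sum_iW_{ni}V_iV_i\tp-\bar V_W\bar V_W\tp$. Conditionally on $\Zn$, $\tau_n$ is a Stein kernel for $F_n$. If $m_J<\infty$, then $\E|\tau_n-\SJ|_4\le11\sqrt{m_J/n}$.
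\end{lem}
\begin{proof}
Fix the data and view $F_n$ as a function of $\omega_1,\ldots,\omega_n$. Differentiation gives $\omega_i\,\partial F_n/\partial\omega_i=\sqrt nW_{ni}(V_i-\bar V_W)$. By (T2), the conditional mean of $\omega_i$ given the weights is $nW_{ni}$. For $g\in\mathcal S$, integration by parts against the exponential density then yields
\[
\E_\omega[(nW_{ni}-1)\nabla g(F_n)]=\E_\omega[(\omega_i-1)\nabla g(F_n)]
=\sqrt n\,\E_\omega[W_{ni}\nabla^2g(F_n)(V_i-\bar V_W)].
\]
Multiplying by $V_i\tp/\sqrt n$ and summing over $i$ proves the first claim.

For the second, apply Lemma \ref{Lem:Type} conditionally on the weights and use (T2):
\[
\E\Big|\sum_iW_{ni}(V_iV_i\tp-\SJ)\Big|_4^2\le\frac{14m_J}{n+1},\qquad
\E\|\bar V_W\|_4^2\le\frac{14\sqrt{m_J}}{n+1}\le7\sqrt{\frac{m_J}n}.
\]
Since $|\bar V_W\bar V_W\tp|_4=\|\bar V_W\|_4^2$ and $\sqrt{14}+7<11$, the proof is complete.
\end{proof}

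\begin{lem}\label{Lem:Remainder}
Under Assumptions \ref{A:Beta}--\ref{A:Tails}, $\|T_n-F_n\|_\infty=O_P(r_n)$ and $|D_n-D_n^\circ|=O_P(r_n)$.
\end{lem}
\begin{proof}
We use the decomposition (A.1) of CFL. Put
\[
\Xi_1:=\sqrt n\sum_iW_{ni}X_i\varepsilon_i,\qquad
\Xi_2:=\sqrt n\sum_i\Big(W_{ni}-\frac1n\Big)(X_iX_i\tp-\Omega_0).
\]
By \eqref{Eqn:Model}, \eqref{Eqn:Draw} and Assumption \ref{A:Center},
\[
T_n-F_n=E_J\tp\Big[(\hat\Theta_n-\Theta_0)\Xi_1+\big\{\sqrt n(I_p-\hat\Theta_n\hat\Omega_n)-\hat\Theta_n\Xi_2\big\}(\beta-\beta_0)-\sqrt n\Delta_n\Big].
\]
The entries of $X_i\varepsilon_i$ and $X_iX_i\tp-\Omega_0$ are centered and have bounded sub-exponential norms. Subtracting $1/n$ from the weights increases neither their $\ell_2$ norm nor their $\ell_\infty$ norm. Apply (T3) conditionally on the weights, and then (T2). For $\Xi:=\|\Xi_1\|_\infty+\|\Xi_2\|_{\max}$, this gives
\[
\E\Xi\le C\big(\sqrt{\log p}+\log n\log p/\sqrt n\big).
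\]
On the event $\|\beta-\beta_0\|_1\le\epsilon_n$, which has probability $1-\pi_n$, the norm $\|T_n-F_n\|_\infty$ is at most
\[
\mathcal R_n:=\big(\|\hat\Theta_n-\Theta_0\|_\infty+\epsilon_n\|\hat\Theta_n\|_\infty\big)\Xi
+\sqrt n\epsilon_n\|I_p-\hat\Theta_n\hat\Omega_n\|_{\max}+\sqrt n\|\Delta_n\|_\infty.
\]
Apart from $\Xi$, all quantities here are functions of the data. By Markov's inequality, both $\mathcal R_n$ and $\E[\mathcal R_n\mid\Zn]$ are $O_P(r_n)$. This proves the first claim. The second follows from
\[
|D_n-D_n^\circ|\le\E[\mathcal R_n\mid\Zn]+2\,\Pi_\beta(\|\beta-\beta_0\|_1>\epsilon_n\mid\Zn).\qedhere
\]
\end{proof}

\begin{lem}\label{Lem:Test}
For a symmetric matrix $A$ with eigenvalues $a_k$, let $\Phi(A):=\sum_k\min\{|a_k|,1\}$. Let $\Sigma,\Sigma'$ be positive semidefinite $d\times d$ matrices with $\Sigma\preceq MI_d$. Write $\Sigma'-\Sigma=\sum_ka_ku_ku_k\tp$ with orthonormal $u_k$, and define
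\[
f(x):=\frac1{2d}\sum_{k=1}^d\sgn(a_k)\cos(u_k\tp x).
\]
Then $|f(x)-f(y)|\le\|x-y\|_2/(2\sqrt d)$, $\|f\|_{BL}\le1$, and
\[
\int f\,dN(0,\Sigma)-\int f\,dN(0,\Sigma')\ge\frac{e^{-M/2}}{6d}\Phi(\Sigma'-\Sigma).
\]
\end{lem}
\begin{proof}
The Lipschitz bound follows from $\sum_k|u_k\tp z|\le\sqrt d\|z\|_2$. Together with $|f|\le1/2$ and $\|z\|_2\le\sqrt d\|z\|_\infty$, it gives $\|f\|_{BL}\le1$. The difference of the integrals equals
\[
\frac1{2d}\sum_k\exp(-u_k\tp\Sigma u_k/2)\,\big|1-e^{-a_k/2}\big|,
\]
and $|1-e^{-a/2}|\ge1-e^{-|a|/2}\ge\min\{|a|,1\}/3$.
\end{proof}

\begin{lem}\label{Lem:Cos}
For real numbers $t_1,\ldots,t_n$,
\[
\Big|\E\cos\Big(\sum_i(\omega_i-1)t_i\Big)-\exp\Big(-\frac12\sum_it_i^2\Big)\Big|\le\frac13\sum_it_i^4.
\]
\end{lem}
\begin{proof}
Put $v:=\sum_it_i^2$ and $w:=\sum_it_i^4$. By the characteristic function of the exponential law, the expectation is $r\cos\theta$, where $r=\prod_i(1+t_i^2)^{-1/2}$ and $\theta=\sum_i(\arctan t_i-t_i)$. The bounds $0\le t^2-\log(1+t^2)\le t^4/2$ give $0\le r-e^{-v/2}\le w/4$. Also $\theta^2\le(\sum_i|t_i|^3/3)^2\le vw/9$. Hence
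\[
|r\cos\theta-e^{-v/2}|\le\frac w4+\frac{ve^{-v/2}w}{18}\le\frac w3.\qedhere
\]
\end{proof}

\subsection{Technical Tools}\label{App:Tools}

We record the standard facts cited above.
\begin{itemize}
\item[(T1)] For laws on $\R^J$ with finite first moments, $d_W(P,Q)$ is the minimum of $\E\|F-G\|_\infty$ over all couplings of $P$ and $Q$. If the laws depend measurably on a parameter, an optimal coupling can be chosen measurably \citep[Theorem 5.10 and Corollary 5.22]{Villani}.

\item[(T2)] The sum $\sum_i\omega_i$ is independent of $(W_{n1},\ldots,W_{nn})$, and $W_{ni}\sim\mathrm{Beta}(1,n-1)$. Consequently, $\E\sum_iW_{ni}^2=2/(n+1)$ and $\E\max_iW_{ni}=n^{-1}\E\max_i\omega_i\le(1+\log n)/n$.

\item[(T3)] Let $\zeta_i\in\R^k$ be independent and centered, and let their coordinates have sub-exponential norms at most one. For fixed $w\in\R^n$,
\[
\E\Big\|\sum_iw_i\zeta_i\Big\|_\infty\le C\big(\|w\|_2\sqrt{\log2k}+\|w\|_\infty\log2k\big).
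\]
This follows from Bernstein's inequality \citep[Theorem 2.8.2]{Vershynin} and a union bound.

\item[(T4)] The ordered eigenvalues of symmetric matrices satisfy $\sum_k|a_k(A)-a_k(A')|\le\|A-A'\|_*$ \citep[Section III.4]{Bhatia}. In particular, $|\Phi(A)-\Phi(A')|\le\|A-A'\|_*$.

\item[(T5)] A symmetric $d\times d$ matrix with zero diagonal and independent random signs above it has expected operator norm at most $C\sqrt d$ \citep[Section 4.4]{Vershynin}.

\item[(T6)] Let $G$ be a centered Gaussian vector with covariance at most the identity, and let $g$ be $L$-Lipschitz in the Euclidean norm. Then $\E e^{g(G)-\E g(G)}\le e^{L^2/2}$ \citep[Theorem 5.5]{BLM}.
\end{itemize}

\end{document}
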